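# The Price of Multiple Priors in Wasserstein-Based Generalisation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Viallard, Haddouche, Şimşekli and Guedj bound the generalisation gap of a posterior by its average Wasserstein distance to $K$ priors, each trained without one block of the $m$ examples, plus a statistical term of order $\sqrt{K\ln(K/\delta)/m}$. We determine the best possible statistical term for bounded losses, up to universal constants, for every number and common size of blocks and every $\delta\le 1/20$. For arbitrary priors it is $\sqrt{K\ln(1/\delta)/m}$. For priors that are not told how their training data are divided into blocks, such as empirical risk minimisers and Gibbs distributions, it is
$$\ln\frac1\delta\,\sqrt{\frac{K}{m\ln(\kappa/\delta)}},\qquad \kappa=\min\{K,m/K\}.$$
Both rates are truncated at 1. Thus, for $K\le\sqrt m$, the factor $\ln K$ can be moved from the numerator to the denominator, and no further gain is possible. The factor $\sqrt K$ remains even when all Wasserstein distances vanish, and it affects every certificate computed from these distances and the observed losses.

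## 1 Introduction

A generalisation bound controls the difference between the population risk $R_\mu(h)$ of a hypothesis and its empirical risk $\hat R_{\mathcal S}(h)$ on a sample $\mathcal S$ of size $m$. PAC-Bayesian bounds do so by comparing a posterior $\rho$ with a prior. Making this comparison through optimal transport [AEMM22, VHŞG23, BOF26] allows both distributions to be Dirac masses, so the bounds apply to deterministic predictors.

Such a bound is small only if the prior is close to the posterior. To achieve this, Viallard et al. [VHŞG23] cut the sample into $K$ blocks and train a prior $\pi_i$ on everything outside block $i$. Take equal blocks and an $L$-Lipschitz loss in $[0,1]$. Their Theorem 6, which sharpens their Theorem 2 in this case, gives with probability at least $1-\delta$, for all $\rho$,
$$\mathbb E_{h\sim\rho}\big[R_\mu(h)-\hat R_{\mathcal S}(h)\big]\le\frac{2L}{K}\sum_{i=1}^K \mathrm W(\rho,\pi_i)+\sqrt{\frac{K\ln(K/\delta)}{2m}}.\tag{1}$$
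A larger $K$ gives better-informed priors but a larger last term, and they suggest $K=\sqrt m$ as a compromise.

It is not clear that this compromise is needed. The last term treats the blocks as $K$ unrelated validation experiments. Yet the first term is small only when the priors nearly coincide, and a single fixed prior would be validated at rate $1/\sqrt m$. We therefore ask how much a hypothesis can overfit when it is recovered after deleting any one of the blocks.

**Contributions.** We answer this question with matching upper and lower bounds.

*(i)* For arbitrary priors, the $\ln K$ in (1) can be removed, and the resulting rate is optimal even when $\pi_1=\dots=\pi_K=\rho$ (Theorem 1).

*(ii)* Our main result concerns *blind* priors, which do not know how their training data are divided. We improve (1) by a further factor $\sqrt{\ln\min\{K,m/K\}}$ at fixed confidence, with the same Wasserstein term (Theorem 2). Penalised empirical risk minimisation on a finite class shows that this is optimal (Theorem 3).

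*(iii)* The lower bound extends to every certificate built from distances and observed losses, whatever its form (Theorem 5).

For fixed $\delta$, the orders of the statistical term are as follows.

| | $K\le\sqrt m$ | $K=\sqrt m$ | $K=m$ |
|---|---|---|---|
| Bound (1) | $\sqrt{K\ln K/m}$ | $m^{-1/4}\sqrt{\ln m}$ | $\sqrt{\ln m}$ |
| Optimal, arbitrary priors | $\sqrt{K/m}$ | $m^{-1/4}$ | $1$ |
| Optimal, blind priors | $\sqrt{K/(m\ln K)}$ | $m^{-1/4}/\sqrt{\ln m}$ | $1$ |

**Outline.** Section 2 defines the optimal statistical term, Section 3 determines it, and Section 4 treats general certificates. Complements are in Appendix A and proofs in Appendix B.

## 2 Our framework

**Framework.** A learning problem consists of a Polish space $(\mathcal H,d)$, a distribution $\mu$ on a data space $\mathcal Z$, and a measurable loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$ that is $L$-Lipschitz in $h$. Throughout,
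$$m=Kn,\qquad K\ge2,\qquad n\ge1,\qquad 0<\delta\le 1/20.$$
The sample is $\mathcal S=(z_1,\dots,z_m)\sim\mu^m$. The blocks $B_1,\dots,B_K$ form a uniformly random partition of $[m]$ into sets of size $n$, independent of $\mathcal S$. With $\mathrm W$ the Wasserstein distance of order 1, we write
$$\mathrm{gap}(\rho)=\mathbb E_{h\sim\rho}\big[R_\mu(h)-\hat R_{\mathcal S}(h)\big],\qquad \Delta(\rho)=\frac LK\sum_{i=1}^K\mathrm W(\rho,\pi_i).$$

**Arbitrary priors.** The prior $\pi_i$ may be any stochastic kernel of the partition and of $(z_j)_{j\notin B_i}$. Conditionally on the partition, this is the setting of [VHŞG23].

**Blind priors.** The priors are *blind* if $\pi_i=\pi_{B_i}$ for a fixed family $(\pi_B)$ indexed by the $n$-subsets of $[m]$, where $\pi_B$ is a stochastic kernel of $(z_j)_{j\notin B}$. This is the counterpart of the fold-blind learners of Du et al. [DLLG26].

Running one algorithm on the examples outside each block gives blind priors. Randomised algorithms are covered by conditioning on their seeds. In particular, the Gibbs priors of [VHŞG23] are blind, and so are their gradient-trained priors when the mini-batches are drawn independently of the partition. For a permutation-invariant algorithm, our results also hold with a fixed partition, by exchangeability.

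**Optimal statistical term.** Let $\varepsilon_{\rm all}$ be the infimum of the numbers $\varepsilon$ such that, for every learning problem and all priors, with probability at least $1-\delta$,
$$\forall\rho,\qquad \mathrm{gap}(\rho)\le 2\Delta(\rho)+\varepsilon .\tag{2}$$
Define $\varepsilon_{\rm blind}$ in the same way for blind priors. The coefficient 2 cannot be lowered (Appendix A). Finally, for $k\ge1$, set
$$\psi(k)=\min\left\{1,\ \frac{\ln(1/\delta)}{\sqrt{n\ln(k/\delta)}}\right\},\qquad \kappa=\min\{K,n\}.$$

## 3 Optimal Wasserstein-based generalisation bounds

### 3.1 Arbitrary priors

We begin with the unrestricted case, which serves as a benchmark.

**Theorem 1.** *There is a universal constant $c>0$ such that*
$$c\min\left\{1,\sqrt{\frac{\ln(1/\delta)}{n}}\right\}\le\varepsilon_{\rm all}\le\sqrt{\frac{\ln(1/\delta)}{2n}}.$$
*If $\delta\to0$ and $\ln(1/\delta)/n\to0$, the ratio of $\varepsilon_{\rm all}$ to the right-hand side tends to 1, uniformly in $K$. Both lower bounds are witnessed by events on which $\pi_1=\dots=\pi_K=\rho$.*

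The proof is in Appendices B.1 and B.4. In the worst case, $K$ identical priors thus certify no more than a single validation block.

### 3.2 Blind priors

The priors behind Theorem 1 score hypotheses block by block. Without access to the blocks, agreement becomes informative.

**Theorem 2.** *There is a universal constant $C$ such that, for any learning problem and any blind priors, with probability at least $1-\delta$, every posterior $\rho$ satisfies*
$$\mathbb E_{h\sim\rho}\big[R_\mu(h)-\hat R_{\mathcal S}(h)\big]\le\frac{2L}K\sum_{i=1}^K\mathrm W(\rho,\pi_i)+C\ln\frac1\delta\,\sqrt{\frac{K}{m\ln(\kappa/\delta)}}.$$

The proof is in Appendix B.2.

For the converse, a *selection problem* consists of a finite class with the discrete metric, a $\{0,1\}$-valued loss (so $L=1$), a data distribution, and data-free penalties $c_h\in[0,1]$. Its prior $\pi_i$ is the Dirac mass at the minimiser of the empirical risk outside $B_i$ plus $c_h$. Its posterior $\hat\rho$ applies the same rule to the whole sample. These priors are blind.

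**Theorem 3.** *(a) There is a selection problem in which, with probability greater than $\delta$,*
$$\pi_1=\dots=\pi_K=\hat\rho\qquad\text{and}\qquad \mathrm{gap}(\hat\rho)\ge\psi(K)/20.$$
*(b) For every $\beta\ge2$, there is a selection problem in which, with probability greater than $\delta$,*
$$\mathrm{gap}(\hat\rho)\ge\beta\Delta(\hat\rho)+\psi(1600\beta^2n)/40.$$

The proof is in Appendix B.5. Since $6400\le\delta^{-3}$, we have $\psi(6400n)\ge\psi(n)/2$. Taking $\beta=2$, and recalling that the gap is at most 1, we obtain the optimal rate.

**Corollary 4.** *For a universal constant $C$, we have $\psi(\kappa)/80\le\varepsilon_{\rm blind}\le C\psi(\kappa)$.*

**High-level ideas of the proofs.** The following heuristic explains the denominator. Suppose that all priors equal $h$, and measure gaps in units of the standard deviation of a block average. If $h$ has gap $t$ on the sample, then the luckiest of $K$ random blocks has gap about $t+\sqrt{2\ln K}$. That block is a true validation set for its own prior, so a union bound limits its gap to $\sqrt{2\ln(K/\delta)}$. This suggests
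$$t\lesssim\sqrt{2\ln(K/\delta)}-\sqrt{2\ln K}\asymp\frac{\ln(1/\delta)}{\sqrt{\ln(K/\delta)}}.$$

The proof must handle priors that agree only approximately, and only on the observed sample. We first show that a violation of (2) forces the priors' centred losses to be close in $L^2(\mu)$. We then cut the blocks into cells and average a product of bets over all recombinations of these cells.

The lower bounds select among independent, useless hypotheses. Their penalties come from a Poisson process, which makes the winner's margin independent of its losses.

**Role of $K$.** The compromise in [VHŞG23] is real: $K=\sqrt m$ forces the rate $m^{-1/4}$ up to logarithms, and $K=m$ forces a constant. The improvement saturates at $K=n$ because the Wasserstein term is an average. Once $K$ is large, a few priors can disagree completely at a cost below the statistical term. Theorem 3(b) shows that even a coefficient $\beta$ polynomial in $n$ would not change the rate.

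**Comparison with the literature.** The works [AEMM22, BOF26] shrink the coefficient of the transport term under complexity assumptions, with one data-free prior. We make no such assumption and study the term created by multiple priors.

The closest results concern cross-validation. The upper bound in Theorem 1 is the convexity argument of Blum, Kalai and Langford [BKL99], and we claim no novelty for it. Nachum, Urbanke and Weinberger [NUW25] give symmetric algorithms whose cross-validation mean squared error has order $K/m$. Du et al. [DLLG26, Proposition 3] reach this order by selecting the best of many hypotheses. These results do not constrain the distances between the fitted models, so they give no lower bound in (2). Theorem 2 shows that their rate does not carry over to blind priors.

Du et al. also observe that a lucky hypothesis can win in every fold. Their Theorem 4(ii) obtains the tail exponent of a single validation block when $K$ is fixed, $m\to\infty$, and then $\delta\to0$. This anticipates the sharp constant of Theorem 1 for fixed $K$. In that limit $\ln(1/\delta)\gg\ln K$, and our two rates coincide. Their separation appears only when the dependence on $K$ and $\delta$ is determined jointly.

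Finally, uniform stability yields a statistical term of order $1/\sqrt m$ [FV19, BKZ20]. It is an assumption on all samples, and Theorem 3 shows that observing $\Delta(\rho)=0$ cannot replace it.

## 4 Beyond linear Wasserstein bounds

One might try to escape Theorem 3 through empirical variances, a kl-type inequality, or a nonlinear function of the distances.

A *certificate* is any measurable function $\Phi$ of $L$, the partition, the pairwise Wasserstein distances among $\rho,\pi_1,\dots,\pi_K$, and the expected loss of each of these distributions on each example. It is *valid* if
$$\mathbb P\big(\mathbb E_{h\sim\rho}R_\mu(h)>\Phi\big)\le\delta$$
for every learning problem, all blind priors and every data-dependent posterior.

**Theorem 5.** *There is a learning problem with a single hypothesis $h$ on which every valid certificate satisfies*
$$\mathbb P\big(\Phi\ge R_\mu(h)+\psi(K)/20\big)\ge3/4.$$

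The proof is in Appendix B.6.

**Analysis of the bound.** For $K\le\sqrt m$, every certificate pays the rate of Theorem 2 on most samples of a problem where nothing is learned. To do better, one needs other information, such as the size of the class or the algorithm that produced the priors. The statement is in the spirit of the black-box limits of Luo and Barber [LB24], which concern the risk of an algorithm rather than that of a fitted predictor.

## 5 Conclusion and Perspectives

For blind priors, fixed confidence and $K\le\sqrt m$, the statistical term of [VHŞG23] can be improved by a factor of order exactly $\ln K$. The constant in Theorem 2 is large and unoptimised, so the explicit bound of Theorem 1 is preferable at practical values of $K$.

Our lower bounds apply a fortiori to the heavy-tailed setting of [VHŞG23, Theorem 2]. We leave open whether Theorem 2 extends to that setting, and what its sharp constant is.

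## A Additional insights on Section 3

**The coefficient 2.** Let $\mu$ be uniform on a finite set $\mathcal Z$, let $\mathcal H=[0,1]^{\mathcal Z}$ with the supremum distance, and let $\ell(h,z)=h(z)$. Place all priors at the constant $1/2$, and the posterior at the indicator of the unseen points. Then $\Delta=1/2$ and the gap is at least $1-m/|\mathcal Z|$. Letting $|\mathcal Z|\to\infty$, a coefficient $\beta<2$ in (2) requires $\varepsilon\ge1-\beta/2$.

**Unpenalised minimisation.** In a selection problem, the loss $(\ell(h,z)+c_h)/2$ lies in $[0,1]$, is 1-Lipschitz, and halves all gaps. For this loss the priors and the posterior are plain empirical risk minimisers. Using $\beta=4$ in Theorem 3(b), the lower bound of Corollary 4 holds for them too, up to a constant.

**Other hold-out designs.** Inequality (10) below holds for every set $B$ of size $n$. Theorem 3(b) therefore remains true when $\Delta$ averages over any number of possibly overlapping hold-out sets of size $n$, chosen independently of the sample.

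## B Proofs

Write $s=\ln(1/\delta)$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. For a distribution $\rho$ on $\mathcal H$, define
$$f_\rho(z)=\mathbb E_{h\sim\rho}\ell(h,z),\qquad w_\rho=\mathbb E_\mu f_\rho-f_\rho .$$
Then $w_\rho$ is centred, $|w_\rho|\le1$, $\|w_\rho\|\le1/2$, and $\mathrm{gap}(\rho)=\frac1m\sum_jw_\rho(z_j)$. The cross-validation error and the dispersion of the priors are
$$G=\frac1m\sum_{i=1}^K\sum_{j\in B_i}w_{\pi_i}(z_j),\qquad V=\min_{u\in L^2(\mu)}\frac1K\sum_{i=1}^K\|w_{\pi_i}-u\|^2.$$

### B.1 Proof of the upper bound in Theorem 1

The bound follows from the next lemma, since $V\ge0$.

**Lemma 6.** *For arbitrary priors:*

*(a) $\mathrm{gap}(\rho)\le2\Delta(\rho)+G-V/2$ for every $\rho$;*

*(b) $\mathbb P(G>t)\le e^{-2nt^2}$ for every $t>0$.*

*Proof.* (a) Fix $i$, and let $u=f_\rho-f_{\pi_i}$ and $\omega=\sup|u|$. Lipschitzness gives $\omega\le\min\{1,L\mathrm W(\rho,\pi_i)\}$. Since $0\le\omega-u\le2$,
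$$\|w_\rho-w_{\pi_i}\|^2=\mathrm{Var}_\mu(u)\le\mathbb E_\mu(\omega-u)^2\le2(\omega-\mathbb E_\mu u).$$
Hence, for all $z$,
$$w_\rho(z)-w_{\pi_i}(z)=\mathbb E_\mu u-u(z)\le2\omega-\tfrac12\|w_\rho-w_{\pi_i}\|^2.$$
Average over the examples of block $i$, and then over $i$.

(b) Let $G_i=\frac1n\sum_{j\in B_i}w_{\pi_i}(z_j)$. Given the partition and the data outside $B_i$, Hoeffding's lemma yields $\mathbb Ee^{\tau G_i}\le e^{\tau^2/(8n)}$. By convexity the same holds for $G=\frac1K\sum_iG_i$. Chernoff's bound concludes. ∎

### B.2 Proof of Theorem 2

The main step shows that blind priors with small dispersion have a small cross-validation error.

**Proposition 7.** *Let $r\ge2$ be an integer with $r\le n$ and $r^4\le K$, and let $\lambda=\frac12\sqrt{\ln r}$. For blind priors and every $t\ge0$,*
$$\mathbb P\left(V\le r^{-3},\ G>\frac{t+1}{\lambda\sqrt n}\right)\le4e^{-t}+C_0r^{-1/2},$$
*where $C_0$ is universal.*

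*Proof.* All constants in $O(\cdot)$ are universal.

**Step 1: Cut the blocks into cells.** Write $n=b_1+\dots+b_r$ with integers $1\le b_p\le2n/r$, and set $\alpha_p=b_p/n$. Independently of $\mathcal S$, draw a uniform partition of $[m]$ into cells $P_{k,p}$, for $k\in[K]$ and $p\in[r]$, with $|P_{k,p}|=b_p$. For $x\in[K]^r$, define
$$B(x)=\bigcup_pP_{x_p,p},\qquad w_x=w_{\pi_{B(x)}},$$
$$Y_p(x)=\frac1{\sqrt n}\sum_{j\in P_{x_p,p}}w_x(z_j),\qquad Y(x)=\sum_pY_p(x).$$
Blindness is what makes $w_x$ well defined.

Let $\mathcal G$ be generated by the sample and the cells, and write $\mathbb E_{\mathcal G}$ and $\mathbb P_{\mathcal G}$ for conditioning on it. Take independent uniform permutations $\sigma_1,\dots,\sigma_r$ of $[K]$, and set $x^i=(\sigma_p(i))_p$. The sets $B(x^i)$ form a uniform partition independent of $\mathcal S$. We may thus take $B_i=B(x^i)$, so that $\sqrt n\,G=\frac1K\sum_iY(x^i)$.

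From now on, $x$ and $x'$ are independent and uniform on $[K]^r$, independent of everything else, and $Y_p=Y_p(x)$. Given the cells, $x$, and the data outside $B(x)$, the variables $Y_1,\dots,Y_r$ are independent and centred. Under the same conditioning,
$$\mathbb EY_p^2\le\frac{\alpha_p}4,\qquad \mathbb EY_p^4\le\frac{b_p/4+3b_p(b_p-1)/16}{n^2}\le\frac{\alpha_p^2}4\le\frac1{r^2}.\tag{3}$$

**Step 2: Average over all recombinations.** The points $x^i$ form a Latin hypercube sample. For any fixed Hilbert-valued function $F$ on $[K]^r$, Owen's inequality [Owe97] states that
$$\mathbb E\Big\|\frac1K\sum_iF(x^i)-\mathbb EF(x)\Big\|^2\le\frac{\mathbb E\|F(x)-\mathbb EF(x)\|^2}{K-1}.\tag{4}$$
To see this, note that the transition from $x^1$ to $x^2$ moves each coordinate independently to a uniform different value. On centred functions its eigenvalues are $(-1/(K-1))^l$ with $l\ge1$, all at most $(K-1)^{-2}$. Expanding the square gives the factor $\frac1K+\frac1{K(K-1)}=\frac1{K-1}$.

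Define
$$\bar w=\mathbb E_{\mathcal G}w_x,\quad\bar V=\mathbb E_{\mathcal G}\|w_x-\bar w\|^2,\quad\bar Y=\mathbb E_{\mathcal G}Y(x),\quad\mathcal A=\{\bar V\le2r^{-3}\}.$$
We have
$$V=\frac1K\sum_i\|w_{x^i}-\bar w\|^2-\Big\|\frac1K\sum_iw_{x^i}-\bar w\Big\|^2.$$
Apply (4) given $\mathcal G$. The first term has mean $\bar V$ and, since its summands lie in $[0,1]$, variance at most $\bar V/(K-1)$. The second term has mean at most $\bar V/(K-1)$.

If $V\le\bar V/2$, then the first term is at most $3\bar V/4$ or the second is at least $\bar V/4$. The inequalities of Chebyshev and Markov therefore give
$$\mathbb P(V\le r^{-3},\ \mathcal A^c)\le\frac{8r^3+4}{K-1}=O(1/r).$$
By (3) and (4), we also have $\mathbb P(\sqrt n\,G-\bar Y>1/\lambda)\le\lambda^2/(4(K-1))=O(1/r)$. It remains to show that
$$\mathbb P(\mathcal A,\ \lambda\bar Y>t)\le4e^{-t}+O(r^{-1/2}).\tag{5}$$

**Step 3: Decouple the cells.** Let $y_p=\mathbb E[Y_p\mid\mathcal G,x_p]$ and $\bar y_p=\mathbb E_{\mathcal G}Y_p$. Given $\mathcal G$, the $y_p$ are independent with means $\bar y_p$, and $\sum_p\bar y_p=\bar Y$. Set $Q=\sum_p\mathbb E_{\mathcal G}y_p^2$. We claim that
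$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_p|Y_p-y_p|\Big]\le\frac2r,\qquad\mathbb E\sum_p\bar y_p^2\le\frac1r,\qquad\mathbb P(Q>1)\le\frac2r.\tag{6}$$

*First claim.* Fix $p$. Let $\tilde x$ be $x'$ with its $p$-th coordinate replaced by $x_p$, and let $D=\|w_x-w_{\tilde x}\|$. Given $(\mathcal G,x_p)$, the functions $w_x$ and $w_{\tilde x}$ are i.i.d., so $\mathbb E_{\mathcal G}D^2\le2\bar V$.

Neither function depends on the data in $P_{x_p,p}$. Integrating over these data alone, $Y_p(x)-Y_p(\tilde x)$ has second moment $\alpha_pD^2$. It therefore equals $D\zeta$ almost surely, for some $\zeta$ with $\mathbb E\zeta^2\le\alpha_p$. Since $y_p=\mathbb E[Y_p(\tilde x)\mid\mathcal G,x]$, the Jensen and Cauchy–Schwarz inequalities give
$$\mathbb E\big[\mathbf 1_{\mathcal A}|Y_p-y_p|\big]\le\mathbb E\big[\mathbf 1_{\mathcal A}D|\zeta|\big]\le\sqrt{4r^{-3}\alpha_p}.$$
Sum over $p$, using $\sum_p\sqrt{\alpha_p}\le\sqrt r$.

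*Second claim.* We have $\mathbb E\bar y_p^2=\mathbb E[Y_p(x)Y_p(x')]$. Fix values of $x$ and $x'$ that differ in every coordinate. Condition on the sample and on the disjoint sets $B(x)$ and $B(x')$. By blindness, $w_x$ and $w_{x'}$ are then fixed. The cells $P_{x_p,p}$ and $P_{x'_p,p}$ are independent uniform $b_p$-subsets of these two sets. For such $x,x'$, it follows that
$$\mathbb E[Y_p(x)Y_p(x')]=\alpha_p^2\,\mathbb E[Y(x)Y(x')]\le\alpha_p^2/4.$$
The remaining pairs have probability at most $r/K$. For them, (3) bounds the expectation by $\alpha_p/4$. Summing over $p$ gives at most $\frac1{2r}+\frac r{4K}\le\frac1r$.

*Third claim.* Under the conditioning of (3), $\sum_pY_p^2$ has mean at most $1/4$ and variance at most $1/r$. As $Q\le\mathbb E_{\mathcal G}\sum_pY_p^2$, Jensen's inequality gives $\mathbb E(Q-\frac14)_+^2\le1/r$. Markov's inequality concludes.

**Step 4: Compare two products.** We use product bets as in [WR24], averaged over splits as in [WRB20]. Let
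$$M=\prod_p(1+\lambda Y_p),\qquad N=\prod_p(1+\lambda y_p).$$
For all real $u$, we have $|1+u|\le1+u+u^4$. Conditional independence and (3) give
$$\mathbb E|M|\le e^{\lambda^4/r}\le1.1.\tag{7}$$

Let $\mathcal T$ be the event that $\max_p\lambda|Y_p|\le\frac12$ and $\lambda\sum_p|Y_p-y_p|\le\frac14$. On $\mathcal T$,
$$|N|\le\prod_p(1+\lambda Y_p)\big(1+2\lambda|Y_p-y_p|\big)\le e^{1/2}|M|.\tag{8}$$
By (3) and (6), $\mathbb P(\mathcal A\setminus\mathcal T)\le(16\lambda^4+8\lambda)/r$.

Let $\mathcal A'\in\mathcal G$ be the subset of $\mathcal A$ on which
$$\lambda^2\sum_p\bar y_p^2\le\frac14,\qquad Q\le1,\qquad\mathbb P_{\mathcal G}(\mathcal T^c)\le\frac{e^{-\lambda^2}}{16}.$$
Since $e^{\lambda^2}=r^{1/4}$, Markov's inequality and (6) yield
$$\mathbb P(\mathcal A\setminus\mathcal A')\le\frac{4\lambda^2+2+16r^{1/4}(16\lambda^4+8\lambda)}r=O(r^{-1/2}).$$

On $\mathcal A'$, we use the conditional independence of the $y_p$, and the inequality $1+u\ge e^{u-u^2}$ for $|u|\le\frac12$. They give
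$$\mathbb E_{\mathcal G}N=\prod_p(1+\lambda\bar y_p)\ge\tfrac34e^{\lambda\bar Y},$$
$$\mathbb E_{\mathcal G}N^2=\prod_p\big(1+2\lambda\bar y_p+\lambda^2\mathbb E_{\mathcal G}y_p^2\big)\le e^{2\lambda\bar Y+\lambda^2}.$$
By Cauchy–Schwarz, $\mathbb E_{\mathcal G}[|N|\mathbf 1_{\mathcal T^c}]\le\frac14e^{\lambda\bar Y}$. Together with (8), this shows that
$$\tfrac12e^{\lambda\bar Y}\le e^{1/2}\,\mathbb E_{\mathcal G}|M|\quad\text{on }\mathcal A'.$$
By (7), $\mathbb E[\mathbf 1_{\mathcal A'}e^{\lambda\bar Y}]\le4$. Markov's inequality proves (5). ∎

*Proof of Theorem 2.* Let $r=\lfloor\kappa^{1/8}\rfloor$. Since $s\ge\ln20$, there is a universal $C_1\ge1$ such that $\ln\kappa\ge C_1s$ implies
$$r\ge2,\qquad C_0r^{-1/2}\le\delta/4,\qquad2\ln(2/\delta)\le r^2.$$

If $\ln\kappa<C_1s$, the term $\sqrt{s/(2n)}$ given by Lemma 6 already has the required order.

Otherwise, set $t=\ln(16/\delta)$ and $\varepsilon=(t+1)/(\lambda\sqrt n)$. As $\ln r\ge\frac1{16}\ln\kappa\ge\frac1{32}\ln(\kappa/\delta)$, this $\varepsilon$ has the required order. If (2) fails, Lemma 6(a) gives $G>\varepsilon+V/2$. By Lemma 6(b), outside an event of probability $\delta/2$, this forces
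$$V<2G\le\sqrt{2\ln(2/\delta)/n}\le r^{-3}.$$
Proposition 7 bounds $\mathbb P(V\le r^{-3},\,G>\varepsilon)$ by $\delta/2$. ∎

### B.3 A construction for the lower bounds

We combine independent hypotheses with logarithmic penalties, as in [GL07], with the Poisson representation of [LE18, LA21].

Let $\mathcal H=\{1,2,\dots\}$ with the discrete metric. Let $\mu$ be uniform on $\{\pm1\}^{\mathcal H}$, and let $\ell(h,z)=(1-z[h])/2$. Every hypothesis has risk $1/2$. The vectors $\xi_h=(z_j[h])_{j\le m}$ are independent and uniform on $\{\pm1\}^m$, and the gap of $h$ is $\frac1{2m}\sum_j\xi_{h,j}$.

Condition on the partition. Let $\nu$ be a law on $\{\pm1\}^m$ with positive density $q$ with respect to the uniform law. Let $\Gamma_1<\Gamma_2<\cdots$ be an independent unit-rate Poisson process, and set
$$U_h=\Gamma_h/q(\xi_h),\qquad\hat h=\arg\min_hU_h.$$
By the marking and mapping theorems, the points $(U_h,\xi_h)$ form a Poisson process of intensity $du\otimes\nu$. Thus the ordered values $U_{(1)}<U_{(2)}<\cdots$ form a unit-rate process, with independent marks of law $\nu$. The ratio $U_{(1)}/U_{(2)}$ is uniform on $[0,1]$. For $a\ge0$, the event $E_a=\{U_{(2)}>e^aU_{(1)}\}$ therefore satisfies
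$$\mathbb P(E_a)=e^{-a},\qquad\xi_{\hat h}\sim\nu\ \text{ given }E_a.\tag{9}$$

Our priors will depend on $\Gamma$. If an event has probability greater than $\delta$, Fubini's theorem gives a fixed realisation of $\Gamma$, outside any prescribed null set, for which this remains true.

### B.4 Proof of the lower bounds in Theorem 1

**Step 1: Make the priors agree.** Fix $\eta\in(0,\frac12]$ and $\tau\in(0,\frac12]$. Let $p$ be the probability that the mean of $n$ uniform signs is at least $2\tau$. For $v\in\{\pm1\}^n$, define
$$\varphi(v)=\eta+\frac{1-\eta}p\,\mathbf 1\Big\{\frac1n\sum_jv_j\ge2\tau\Big\},\qquad q(\xi)=\prod_i\varphi(\xi|_{B_i}).$$
Let $\pi_i$ be the Dirac mass at the minimiser of $U_h\,\varphi(\xi_h|_{B_i})$. The factor from block $i$ cancels, so $\pi_i$ does not depend on the data in $B_i$.

Set $e^a=\max\varphi/\min\varphi=1+\frac{1-\eta}{\eta p}$. On $E_a$, every prior is the Dirac mass at $\hat h$. We take this mass as the posterior.

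**Step 2: Bound the gap.** Under $\nu$, each block is independently either uniform, with probability $\eta$, or conditioned to have mean at least $2\tau$. Let $J\sim\mathrm{Bin}(K,\eta)$ count the uniform blocks. Their total sum is symmetric. Given $J$, the gap is therefore at least $\tau(1-J/K)$ with probability at least $1/2$, and with probability 1 if $J=0$.

**Step 3: Obtain the rate.** Take $\eta=\frac12$ and suppose that $p\ge5\delta$. Since $\mathbb P(J\le K/2)\ge\frac12$, (9) shows that agreement and a gap of at least $\tau/2$ occur together with probability greater than
$$\frac p{4(1+p)}\ge\delta.$$

It remains to choose $\tau$. There is $c_0>0$ such that, for every $l\ge1$, a sum of $l$ uniform signs is at least $c_0\sqrt l$ with probability at least $1/4$. Indeed, the sum is positive with probability at least $1/4$ for each $l$, and the central limit theorem handles large $l$.

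Split the $n$ signs into $g=\min\{n,\lfloor\log_4(1/(5\delta))\rfloor\}\ge1$ groups, each of size at least $n/(2g)$. Requiring the above event in every group shows that $2\tau=c_0\sqrt{g/(2n)}$ gives $p\ge4^{-g}\ge5\delta$. This $\tau$ has order $\min\{1,\sqrt{s/n}\}$.

**Step 4: Obtain the constant.** Fix $\eta<\frac12$ and take $\tau=(1-\eta)\sqrt{s/(2n)}$. Markov's inequality gives $\mathbb P(J\le2\eta K)\ge\frac12$, and we have $e^{-a}\ge\eta p$. Agreement and a gap of at least $(1-2\eta)\tau$ thus occur together with probability at least $\eta p/4$.

The moderate deviation principle [DZ98, Theorem 3.7.1] gives $\ln p\sim-2n\tau^2$ when $\tau\to0$ and $n\tau^2\to\infty$. Here $2n\tau^2=(1-\eta)^2s$, so eventually $\eta p/4>\delta$, whatever the value of $K$. Letting $\eta\to0$ concludes. ∎

### B.5 Proof of Theorem 3

**Step 1: Define the selection problem.** For $k\ge1$, set
$$a=\ln\frac1{5\delta},\qquad\Lambda=\ln\frac k\delta,\qquad\theta=\frac a{\sqrt{8n\Lambda}},\qquad\gamma=\frac{\tanh\theta}2.$$
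Since $a\ge0.46s$ and $\tanh\theta\ge\frac34\min\{1,\theta\}$, we have $\gamma\ge\psi(k)/20$.

Take $q(\xi)\propto\exp(\theta\sum_j\xi_j)$. Under $\nu$, the signs are then i.i.d. with mean $2\gamma$. With
$$c_h=\frac{\ln(\Gamma_h/\Gamma_1)}{2\theta m},$$
the hypothesis $\hat h$ minimises $\hat R_{\mathcal S}(h)+c_h$. For an $n$-set $B$, let $h_B$ minimise the empirical risk outside $B$ plus $c_h$.

For almost every $\Gamma$, there are no ties and only finitely many $h$ have $c_h\le1$. The others are never selected, because $c_1=0$. Deleting them leaves a selection problem.

**Step 2: Delete one block.** The hypothesis $h_B$ minimises $\ln U_h+T(\xi_h)$, where
$$T(\xi)=\theta\Big(\sum_{j\in B}\xi_j-\frac1{K-1}\sum_{j\notin B}\xi_j\Big).$$
The coefficients of $T$ sum to zero, and their squares sum to at most $2\theta^2n$. For independent copies $T,T'$ under $\nu$, Hoeffding's lemma gives $\mathbb Ee^{\tau(T-T')}\le e^{2\tau^2\theta^2n}$.

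Given $E_a$, the variable $U_{(1)}$ is exponential with mean $e^{-a}$ and independent of $\xi_{\hat h}$. Given also $U_{(1)}=u$ and $\xi_{\hat h}$, the other points form a Poisson process of intensity $du\otimes\nu$ on $(e^au,\infty)$. The expected number of them that beat $\hat h$ after $B$ is deleted is
$$u\,\mathbb E_{T'}\big(e^{T(\xi_{\hat h})-T'}-e^a\big)_+.$$
For $\tau\ge1$ and all real $y$, we have $(e^y-1)_+\le e^{\tau y}$. Choosing $\tau=2\Lambda/a\ge1$ gives
$$\mathbb P(h_B\ne\hat h\mid E_a)\le\mathbb E\big(e^{T-T'-a}-1\big)_+\le e^{2\tau^2\theta^2n-\tau a}=e^{-\Lambda}=\frac\delta k.\tag{10}$$

**Step 3: Combine agreement and overfitting.** A $\mathrm{Bin}(m,p)$ variable with $p>1/m$ is at least its mean with probability greater than $1/4$ [GM14]. Applying this with $p=\frac12+\gamma$ and using (9),
$$\mathbb P\big(\mathrm{gap}(\hat\rho)\ge\gamma\mid E_a\big)>\tfrac14,\qquad\mathbb P(E_a)=5\delta.$$

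For (a), take $k=K$. Given $E_a$, (10) and a union bound show that some prior differs from $\hat\rho$ with probability at most $\delta\le\frac1{20}$. The required event thus has probability greater than $5\delta(\frac14-\frac1{20})=\delta$.

For (b), take $k=1600\beta^2n$. As $\ln(k/\delta)\le ks^2$, we have $\psi(k)\ge(nk)^{-1/2}$, and hence $k\gamma\ge2\beta$. Here $\Delta(\hat\rho)$ is the fraction of priors that differ from $\hat\rho$. By (10) and Markov's inequality,
$$\mathbb P\big(\beta\Delta(\hat\rho)>\gamma/2\mid E_a\big)\le\frac{2\beta\delta}{k\gamma}\le\frac1{20}.$$
So $\mathrm{gap}(\hat\rho)\ge\beta\Delta(\hat\rho)+\gamma/2$ with probability greater than $\delta$.

In both cases, we conclude by fixing $\Gamma$ as in Appendix B.3. ∎

### B.6 Proof of Theorem 5

Use the construction of Appendix B.5 with $k=K$. Let $\Phi_0(\xi)$ be the value of the certificate when $L=1$, all distances vanish, and all loss vectors equal $(1-\xi)/2$. It may also depend on the partition. Let $p_0=\mathbb P(\Phi_0(\xi)<\frac12)$, where $\xi\sim\nu$ is independent of the partition.

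All risks in the construction equal $1/2$. The certificate therefore fails whenever all priors equal $\hat\rho$ and $\Phi_0(\xi_{\hat h})<\frac12$. Validity holds for almost every fixed $\Gamma$, hence also on average over $\Gamma$. By (9) and (10),
$$\delta\ge5\delta\Big(p_0-\frac1{20}\Big),$$
so $p_0\le\frac14$.

Now consider the problem with $L=1$ and a single hypothesis $h$, whose loss is Bernoulli with mean $\frac12-\gamma$. All distances vanish, and the loss vector is $(1-\xi)/2$ with $\xi\sim\nu$. With probability at least $3/4$,
$$\Phi=\Phi_0(\xi)\ge\tfrac12=R_\mu(h)+\gamma\ge R_\mu(h)+\psi(K)/20.\qquad∎$$
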